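\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AS}{\mathit{AS}}
\newcommand{\SE}{\mathit{SE}}
\newcommand{\naf}{\mathit{not}\ }
\newcommand{\la}{\leftarrow}
\newcommand{\cU}{\mathcal U}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\hX}{\widehat X}
\newcommand{\hY}{\widehat Y}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}

\title{Exact Conditions for Simplifying Propositional Answer Set Programs under Separated, Non-Separated and Normal Contexts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A simplification of an answer set program is a program over a reduced vocabulary that has the same answer sets, up to this reduction, in the presence of every context program from a given class. Saribatur and Woltran stated necessary and sufficient conditions for its existence when atoms are omitted and no context rule mixes omitted with remaining atoms. We show that these conditions are not necessary, and replace them by exact ones. We then characterize simplifiability of finite propositional programs in a wider setting: atoms may be merged as well as omitted, context rules may mix all kinds of atoms, and contexts have independent alphabets for heads and bodies. We treat both arbitrary and normal contexts, and determine when the result can be a disjunctive or a normal program. Normal contexts need a different criterion already for strongly persistent forgetting. Relative to them, deciding simplifiability is $\Pi^P_2$-complete for normal programs and coNEXPTIME-complete for disjunctive programs.
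\end{abstract}

\section{Introduction}

A knowledge base often makes more distinctions than a given task needs. In Answer Set Programming (ASP), removing such distinctions is studied as forgetting (see the survey by Gon\c{c}alves, Knorr, and Leite 2023) and as abstraction (Saribatur and Eiter 2018). Since the semantics is non-monotonic, a reduced program with the right answer sets may still behave wrongly once further rules are added.

\emph{Strong persistence} \textbf{(SP)} (Knorr and Alferes 2014) rules this out. It asks that the result $Q$ of forgetting a set $A$ of atoms from a program $P$ satisfy
\begin{equation}\label{eq:sp}
\AS(P\cup R)_{|\overline A}=\AS(Q\cup R)
\end{equation}
for all context programs $R$ over the remaining atoms $\overline A$. If $R$ ranges over extended programs, such a $Q$ exists exactly when a criterion called $\Omega$ fails (Gon\c{c}alves, Knorr, and Leite 2016; Gon\c{c}alves et al.\ 2020). If $R$ ranges over sets of facts, it always exists (Gon\c{c}alves et al.\ 2019).

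Saribatur and Woltran (2023; 2024) let the context mention atoms of $A$, which are then removed from it as well:
\begin{equation}\label{eq:sw}
\AS(P\cup R)_{|\overline A}=\AS(Q\cup R_{|\overline A}).
\end{equation}
In the 2024 paper, $R$ ranges over the programs over an alphabet $B$ that are \emph{$A$-separated}, meaning that no rule has atoms from both $A$ and $\overline A$. This notion subsumes \textbf{(SP)}, faithful abstraction and relativized strong equivalence. Their main result states that $Q$ exists iff $P$ satisfies three conditions $\Delta^r$ and does not satisfy a variant $\Omega_{A,B}$ of $\Omega$.

Since then, Berthold (2024) has given a syntactic operator for the case $B\subseteq\overline A$. Saribatur et al.\ (2024) characterized when atoms can be merged into clusters under the addition of facts, and Knorr, Saribatur, and Gon\c{c}alves (2026) continued this line with relativized uniform abstractions. We are not aware of a characterization for relativized contexts that are not separated, for clustering under the addition of rules, or for normal contexts. The last case is the one that \textbf{(SP)} prescribes when one works within the class of normal programs.

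In this paper we settle these cases, and we correct the separated one. We take any mapping $m$ that omits or merges atoms, and ask when there is a $Q$ with
\begin{equation}\label{eq:main}
m(\AS(P\cup R))=\AS(Q\cup m(R))
\end{equation}
for all $R$ in a class of contexts with head atoms from $H$ and body atoms from $B$. Table~\ref{tab} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|l|}
\hline
Mapping & Contexts & Criterion, together with $\Gamma_0$\\
\hline\hline
omit $A$ & all programs over $\overline A$ & $\Gamma_s$, here the known failure of $\Omega$\\
omit $A$ & $A$-separated programs over $B$ & $\Gamma_s$, replacing $\Delta^r$ and $\Omega_{A,B}$\\
any & all programs with alphabets $H,B$ & $\Gamma_e$\\
any & normal programs with alphabets $H,B$ & $\Gamma_n$, or $\Gamma_c$ if $P$ is normal\\
any & sets of facts over $H$ & Corollary~\ref{cor:facts}\\
\hline
\end{tabular}
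\caption{Settings covered in this paper. The criteria $\Gamma_s,\Gamma_e,\Gamma_n,\Gamma_c$ are those of Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

For finite propositional programs, we contribute the following. (i) We give a five-rule program that is simplifiable but violates $\Delta^r$, and we prove an exact criterion for separated contexts. (ii) We prove exact criteria without separation, for all mappings and alphabets, both for arbitrary and for normal contexts. In particular, a normal program that satisfies $\Omega$ may still allow \textbf{(SP)}-forgetting within the class of normal programs. (iii) For each of these three kinds of contexts, we characterize when a disjunctive or a normal simplification exists. (iv) We show that simplifiability relative to normal contexts is $\Pi^P_2$-complete for normal programs and coNEXPTIME-complete for disjunctive ones.

\section{Background}

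\paragraph{Answer Set Programming}
We fix a finite universe $\cU$ of propositional atoms and write $\overline A$ for $\cU\setminus A$. An \emph{(extended) program} is a finite set of rules
\[
\textstyle\bigvee S_0\la S_1,\ \naf S_2,\ \naf\naf S_3 ,
\]
where the $S_i$ are sets of atoms and negation applies to each element. The atoms in $S_0$ are the \emph{head atoms}, and those in $S_1\cup S_2\cup S_3$ are the \emph{body atoms}. An empty head is written $\bot$. A rule is \emph{disjunctive} if $S_3=\emptyset$, \emph{normal} if moreover $|S_0|\le1$, \emph{positive} if $S_2=S_3=\emptyset$, and \emph{Horn} if it is normal and positive. These terms extend to programs. We identify a set of atoms with the corresponding set of facts, and in examples we write $ab$ for $\{a,b\}$.

A set $I\subseteq\cU$ satisfies the rule above if it meets $S_0\cup S_2$ or does not contain $S_1\cup S_3$. The \emph{reduct} $P^I$ contains $\bigvee S_0\la S_1$ for each rule of $P$ with $S_2\cap I=\emptyset$ and $S_3\subseteq I$. Note that $I\models P$ iff $I\models P^I$. We put
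\[
D_P(I)=\{J\subsetneq I\mid J\models P^I\}.
\]
The \emph{SE-models} of $P$ are the pairs $\langle J,I\rangle$ with $I\models P$ and $J\in D_P(I)\cup\{I\}$. The set $\AS(P)$ of \emph{answer sets} consists of the models $I$ of $P$ with $D_P(I)=\emptyset$. Hence
\begin{equation}\label{eq:as}
I\in\AS(P\cup R)\iff I\models P,\ \ I\models R^I,\ \text{ and no } J\in D_P(I)\text{ satisfies }R^I.
\end{equation}

\paragraph{Head and Body Alphabets}
For $H,B\subseteq\cU$, let $\cE(H,B)$ be the class of all programs with head atoms in $H$ and body atoms in $B$, and let $\cN(H,B)$ consist of its normal members. We borrow three tools from Woltran (2008). The first is the preorder
\[
J\preceq J'\iff J\cap H\subseteq J'\ \text{ and }\ J'\cap B\subseteq J .
\]
For $H=B$ it is agreement on $B$. Second, a model $I$ of $P$ is \emph{$H$-total} if no $J\in D_P(I)$ contains $I\cap H$, that is, if $I\in\AS(P\cup(I\cap H))$. Third, for $J\subseteq I$ we use the program
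\[
R_{J,I}=(J\cap H)\cup\{h\la b\mid h\in(I\setminus J)\cap H,\ b\in(I\setminus J)\cap B\}.
\]
Their basic properties carry over to extended programs.\footnote{Statements marked with $\star$ are proved in the appendix.}

\begin{lemma}[$\star$, cf.\ Woltran 2008]\label{lem:basic}
\begin{enumerate}
\item[(a)] If $R\in\cE(H,B)$ is positive, $J\models R$ and $J\preceq J'$, then $J'\models R$.
\item[(b)] If $R\in\cE(H,B)$, every answer set of $P\cup R$ is an $H$-total model of $P$.
\item[(c)] A set $J'\subseteq I$ satisfies $R_{J,I}$ iff $J\preceq J'$ or $I\cap H\subseteq J'$.
\end{enumerate}
\end{lemma}

\paragraph{Abstraction}
As in Saribatur and Eiter (2018), a \emph{mapping} is a function $m:\cU\to\cU'\cup\{\top\}$. We assume that every atom of $\cU'$ has a preimage. Atoms sent to $\top$ are \emph{omitted}. For $I\subseteq\cU$ and $X\subseteq\cU'$ let
\[
m(I)=\{m(a)\mid a\in I\}\setminus\{\top\},\qquad \hX=\{a\in\cU\mid m(a)\in X\cup\{\top\}\}.
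\]
Thus $m(I)\subseteq X$ iff $I\subseteq\hX$. We apply $m$ to families of sets elementwise. To obtain $m(R)$, delete the rules of $R$ with an omitted atom in $S_0\cup S_2$, and replace each $S_i$ by $m(S_i)$ in the others. Inspecting a single rule shows that, for $X\subseteq Y\subseteq\cU'$,
\begin{equation}\label{eq:subst}
Y\models m(R)\iff\hY\models R,\qquad X\models m(R)^Y\iff\hX\models R^{\hY}.
\end{equation}
The mapping $m_A$ omits $A$ and fixes the other atoms. For it, $\hX=X\cup A$, and $m_A(R)$ is the program $R_{|\overline A}$ of~\eqref{eq:sw}.

\paragraph{Forgetting and Simplification}
Let $\cS(A,B)$ be the class of programs $R_1\cup R_2$ with $R_1$ over $B\setminus A$ and $R_2$ over $A\cap B$. The set $\SE^B(P)$ consists of the pairs $\langle I,I\rangle$ and $\langle J\cap B,I\rangle$, where $I$ is a $B$-total model of $P$ and $J\in D_P(I)$. Corollary~12 of Saribatur and Woltran (2024) states that some $Q$ over $\overline A$ satisfies~\eqref{eq:sw} for all $R\in\cS(A,B)$ iff the first three of the following conditions hold and the last one fails.
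\begin{itemize}
\item[$\Delta^r_{s_1}$:] Every $B$-total model contains $A\cap B$.
\item[$\Delta^r_{s_2}$:] No $B$-total model $I$ has a $J\in D_P(I)$ with $J\setminus A=I\setminus A$.
\item[$\Delta^r_{s_3}$:] If $\langle X,I\rangle\in\SE^B(P)$, then $\langle X\cup(I\cap A\cap B),I\rangle\in\SE^B(P)$.
\item[$\Omega_{A,B}$:] For some $Y\subseteq\overline A$, the sets $\{X\setminus A\mid\langle X,I\rangle\in\SE^B(P)\}$, for $B$-total models $I$ with $I\setminus A=Y$, form a non-empty family without a least element.
\end{itemize}
Criterion $\Omega$ is $\Omega_{A,\overline A}$.

\section{Simplifications Relative to a Class of Contexts}

We make both the mapping and the class of contexts parameters of the notion.

\begin{defn}
Let $P$ be a program over $\cU$, $m$ a mapping, and $\cC$ a class of programs over $\cU$. A program $Q$ over $\cU'$ is an \emph{$m$-simplification of $P$ relative to $\cC$} if~\eqref{eq:main} holds for all $R\in\cC$. If one exists, $P$ is \emph{$m$-simplifiable relative to $\cC$}.
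\end{defn}

Whenever $\cC=\cS(A,B)$, it is understood that $m=m_A$ and $H=B$. This is the setting of Saribatur and Woltran (2024), and we first show that it needs a new criterion.

\begin{exmp}\label{ex:counter}
Let $A=\{c,p,q\}$ and $B=\{c\}$, and let $P_1$ be
\[
p\la\naf q.\qquad q\la\naf p.\qquad c\la q.\qquad a\la c.\qquad \bot\la\naf c.
\]
All models of $P_1$ contain $a$ and $c$, and $acq$ is an answer set. Let $R$ be any program over $B$. If $\{c\}\models R$, then $acq\in\AS(P_1\cup R)$ and $R_{|\overline A}=\emptyset$. Otherwise $P_1\cup R$ has no model and $R_{|\overline A}=\{\bot\la\}$. In both cases~\eqref{eq:sw} holds for $Q=\{a\la\}$.

However, $acp$ is a model with $D_{P_1}(acp)=\{p,ap\}$. It is therefore $B$-total, and $J=ap$ violates $\Delta^r_{s_2}$. The pair $\langle\emptyset,acp\rangle$ violates $\Delta^r_{s_3}$.
\end{exmp}

This refutes Proposition~4 of Saribatur and Woltran (2024) and the necessity part of their Corollary~12. It does not affect the sufficiency part. The defect of $acp$ is harmless because $acq$ has the same projection, so an exact criterion has to consider all models with a common image together.

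The first of the three conditions does remain necessary. Call a class $\cC\subseteq\cE(H,B)$ \emph{admissible} if it contains $F$ and $F\cup\{\bot\la b\}$ for all $F\subseteq H$ and $b\in B$. The classes $\cE(H,B)$, $\cN(H,B)$ and $\cS(A,B)$ are admissible. From now on we fix $P,m,H,B$ and an admissible $\cC$, and we write $D(I)$ for $D_P(I)$.

\begin{prop}\label{prop:zero}
If $P$ is $m$-simplifiable relative to $\cC$, then it satisfies
\begin{itemize}
\item[$\Gamma_0$:] Every $H$-total model $I$ of $P$ has $I\cap B=\widehat{m(I)}\cap B$.
\end{itemize}
\end{prop}
\begin{proof}
We always have $I\subseteq\widehat{m(I)}$. Suppose that $b\in B$ lies in $\widehat{m(I)}\setminus I$, and let $R=(I\cap H)\cup\{\bot\la b\}$. Then $I\in\AS(P\cup R)$, but $m(I)\not\models m(R)$ by~\eqref{eq:subst}. So~\eqref{eq:main} fails for every $Q$.
\end{proof}

For $m=m_A$ and $H=B$, condition $\Gamma_0$ is $\Delta^r_{s_1}$.

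\subsection{From SE-models to kernels}

We describe a context by the models of its reduct, as is done for program correspondence under projection (Eiter, Tompits, and Woltran 2005).

\begin{defn}
Let $Y\subseteq\cU'$.
\begin{itemize}
\item The set $W_Y$ of \emph{witnesses} of $Y$ consists of the $H$-total models $I$ of $P$ with $m(I)=Y$. We call $Y$ \emph{live} if $W_Y\neq\emptyset$.
\item For $R\in\cC$ with $\hY\models R$, the \emph{trace} of $R$ at $Y$ is $M=\{J\subseteq\hY\mid J\models R^{\hY}\}$. A family $M$ \emph{supports} a witness $I$ if $I\in M$ and $D(I)\cap M=\emptyset$.
\item The \emph{kernel} $K_Y$ of a live $Y$ consists of the sets $X\subseteq Y$ such that no trace at $Y$ that contains $\hX$ supports a witness of $Y$.
\item A family \emph{avoids} $K_Y$ if it contains no $\hX$ with $X\in K_Y$. An \emph{obstruction} at a live $Y$ is a trace at $Y$ that avoids $K_Y$ and supports no witness of $Y$.
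\end{itemize}
\end{defn}

Call a family $M$ of subsets of $\hY$ \emph{upward closed} if $J\in M$ and $J\preceq J'\subseteq\hY$ imply $J'\in M$. Every trace contains $\hY$ and is upward closed by Lemma~\ref{lem:basic}(a). Moreover, a witness $I$ is supported by the trace of $I\cap H$. For live $Y$ this gives
\begin{equation}\label{eq:kernel}
Y\notin K_Y,\qquad\text{and}\qquad X\subseteq Y,\ \hX\preceq\widehat{X'},\ X'\in K_Y\ \Longrightarrow\ X\in K_Y .
\end{equation}
In particular, no $X\in K_Y$ has $\hY\preceq\hX$.

\begin{lemma}\label{lem:transfer}
Let $P$ satisfy $\Gamma_0$, let $R\in\cC$ and $Y\subseteq\cU'$, and let $Q$ be a program over $\cU'$.
\begin{enumerate}
\item[(a)] $Y\in m(\AS(P\cup R))$ iff $\hY\models R$ and the trace of $R$ at $Y$ supports a witness of $Y$.
\item[(b)] $Y\in\AS(Q\cup m(R))$ iff $Y\models Q$, $\hY\models R$, and the trace of $R$ at $Y$ contains no $\hX$ with $X\in D_Q(Y)$.
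\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:basic}(b), an answer set of $P\cup R$ with image $Y$ lies in $W_Y$. For $I\in W_Y$, condition $\Gamma_0$ gives $R^I=R^{\hY}$ and $I\preceq\hY$. So $I\models R^I$ implies $\hY\models R$, and (a) follows from~\eqref{eq:as}. Part (b) combines~\eqref{eq:as} and~\eqref{eq:subst}.
\end{proof}

Call a program $Q$ over $\cU'$ \emph{canonical} if its models are the live sets and $D_Q(Y)=K_Y$ for each of them. One is obtained by excluding countermodels one at a time (cf.\ Cabalar and Ferraris 2007):
\begin{align}
\bot&\la Y,\ \naf(\cU'\setminus Y)&&\text{for $Y$ not live},\label{eq:con}\\
\textstyle\bigvee(Y\setminus X)&\la X,\ \naf(\cU'\setminus Y),\ \naf\naf Y&&\text{for $Y$ live, $X\subsetneq Y$, $X\notin K_Y$}.\label{eq:rule}
\end{align}
Indeed, rule~\eqref{eq:con} excludes just the SE-models $\langle\cdot,Y\rangle$, and rule~\eqref{eq:rule} excludes just $\langle X,Y\rangle$.

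\begin{prop}\label{prop:obs}
$P$ is $m$-simplifiable relative to $\cC$ iff it satisfies $\Gamma_0$ and there is no obstruction at any live set. In that case every canonical program is a simplification, and every simplification $Q$ has $Y\models Q$ and $D_Q(Y)\subseteq K_Y$ for all live $Y$.
\end{prop}
\begin{proof}
Let $Q$ be a simplification. Then $\Gamma_0$ holds by Proposition~\ref{prop:zero}. Let $Y$ be live. The context $I\cap H$, for any $I\in W_Y$, shows $Y\models Q$. By Lemma~\ref{lem:transfer}, a trace at $Y$ thus supports a witness iff it contains no $\hX$ with $X\in D_Q(Y)$. It follows first that $D_Q(Y)\subseteq K_Y$, and then that every trace avoiding $K_Y$ supports a witness.

Conversely, assume $\Gamma_0$ and that there is no obstruction, and let $Q$ be canonical. A set that is not live belongs to neither side of~\eqref{eq:main}. At a live $Y$, a trace that supports a witness avoids $K_Y$ by the definition of $K_Y$, and a trace that avoids $K_Y$ supports a witness by assumption. Lemma~\ref{lem:transfer} now gives~\eqref{eq:main}.
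\end{proof}

Proposition~\ref{prop:obs} still refers to context programs. The next two lemmas remove this reference.

\begin{lemma}[$\star$]\label{lem:traces}
The traces at $Y$ for $\cE(H,B)$ are the upward closed families of subsets of $\hY$ that contain $\hY$. The traces for $\cN(H,B)$ are those among them that are closed under intersection.
\end{lemma}

\begin{lemma}[$\star$]\label{lem:kernel}
Let $P$ satisfy $\Gamma_0$, let $Y$ be live, and let $X\subseteq Y$.
\begin{enumerate}
\item[(a)] For $\cE(H,B)$ and $\cS(A,B)$: $X\in K_Y$ iff every $I\in W_Y$ has a $J\in D(I)$ with $\hX\preceq J$.
\item[(b)] For $\cN(H,B)$: $X\in K_Y$ iff every $I\in W_Y$ has a $J\in D(I)$ with $\hX\cap I\preceq J$.
\end{enumerate}
\end{lemma}

Kernels thus generalize the intersections by which Gon\c{c}alves, Knorr, and Leite (2016) define their forgetting operators.

\subsection{Characterizing simplifiability}

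The failure of $\Omega$ says that each live set has a single witness that serves all contexts. This can be too much to ask, for two reasons. First, a context may derive omitted or merged atoms, and so force a change to another witness.

\begin{defn}
A \emph{ladder} for a live $Y$ is a sequence $I_1,\dots,I_k$ of witnesses of $Y$ such that
\begin{enumerate}
\item[(L1)] for all $j$ and all $J\in D(I_j)$, we have $J\preceq\hX$ for some $X\in K_Y$, or $J\preceq I_i$ for some $i<j$;
\item[(L2)] $\hY\cap H\subseteq I_k$.
\end{enumerate}
\end{defn}

Second, a normal context derives its atoms in some order, and the witness may depend on that order. To make this precise, let $P$ be normal and satisfy $\Gamma_0$, and let $\cC=\cN(H,B)$. For a model $I$ of $P$ and $F\subseteq I$, let $L_I(F)\subseteq I$ be the least model of the Horn program $P^I\cup F$. If any $J$ qualifies in Lemma~\ref{lem:kernel}(b), then so does $L_I(\hX\cap I\cap H)$. Hence
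\begin{equation}\label{eq:horn}
X\in K_Y\iff\text{for all $I\in W_Y$: }\ L_I(\hX\cap I\cap H)\neq I\ \text{ and }\ L_I(\hX\cap I\cap H)\cap B\subseteq\hX .
\end{equation}
As $L_I$ is monotone and $\widehat{X\cap X'}=\hX\cap\widehat{X'}$, the kernel $K_Y$ is then closed under intersection. Whenever a kernel has this property, we write $\kappa_Y(X)$, for $X\subseteq Y$, for the least member of $K_Y\cup\{Y\}$ that contains $X$.

\begin{defn}
A \emph{chain} for $Y$ is a sequence $X_0,h_1,X_1,\dots,h_k,X_k$, with $k\geq0$, such that $X_0=\kappa_Y(\emptyset)$, $X_k=Y$, and for $1\le i\le k$,
\[
h_i\in(\hY\cap H)\setminus\hX_{i-1}\qquad\text{and}\qquad X_i=\kappa_Y(X_{i-1}\cup\{m(h_i)\}).
\]
\end{defn}

The sets $X_i$ increase strictly, so $k\le|Y|$. We can now state the main result, in which the kernels are given by Lemma~\ref{lem:kernel}.

\begin{thm}[$\star$]\label{thm:main}
In each of the following cases, $P$ is $m$-simplifiable relative to $\cC$ iff $P$ satisfies $\Gamma_0$ and every live $Y$ satisfies the stated condition.
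\begin{enumerate}
\item[(a)] $\cC=\cS(A,B)$, with $m=m_A$ and $H=B$.

$\Gamma_s$: Some $I\in W_Y$ has $J\setminus A\in K_Y$ for all $J\in D(I)$.

\item[(b)] $\cC=\cE(H,B)$, with arbitrary $m,H,B$.

$\Gamma_e$: There is a ladder for $Y$.

\item[(c)] $\cC=\cN(H,B)$, with arbitrary $m,H,B$.

$\Gamma_n$: Every family of subsets of $\hY$ that contains $\hY$, is upward closed, is closed under intersection and avoids $K_Y$ supports a witness of $Y$.

\item[(d)] $\cC=\cN(H,B)$, with arbitrary $m,H,B$ and normal $P$.

$\Gamma_c$: For every chain $X_0,h_1,\dots,h_k,X_k$ for $Y$ and every $T$ with $\{h_1,\dots,h_k\}\subseteq T\subseteq\hY\cap H$, some $I\in W_Y$ satisfies $T\subseteq I$, $L_I(T)=I$, and
\begin{equation}\label{eq:chain}
\hX_i\cap B\subseteq L_I(\{h_1,\dots,h_i\})\qquad\text{for }0\le i\le k .
\end{equation}
\end{enumerate}
\end{thm}

If $H\subseteq B$, the requirements on $T$ in $\Gamma_c$ follow from $\Gamma_0$ and from~\eqref{eq:chain} for $i=k$. The proof of (d) also shows that, for normal $P$, an obstruction can always be taken to be the trace of a Horn program with at most $|H|$ rules.

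\subsection{The spectrum of special cases}

We go through the settings of Table~\ref{tab}. If $A\cap B=\emptyset$, then $\Gamma_0$ is trivial for $m_A$, and $\Gamma_s$ says that the sets $\{J\cap B\mid J\in D(I)\}$, for $I\in W_Y$, have a least element. So we recover the failure of $\Omega_{A,B}$, and that of $\Omega$ for $B=\overline A$. In Example~\ref{ex:counter}, where $A\cap B\ne\emptyset$, the witness $acq$ satisfies $\Gamma_s$ because $D(acq)=\emptyset$.

If $H\subseteq B$ and $\Gamma_0$ holds, every witness satisfies (L2), so ladders of length one suffice. This shows exactly what is needed to drop separation from~\eqref{eq:sw}.

\begin{cor}\label{cor:nonsep}
Some $Q$ over $\overline A$ satisfies~\eqref{eq:sw} for all programs $R$ over $B$ iff $P$ satisfies $\Delta^r_{s_1}$ and every live $Y$ has a witness $I$ such that $J\setminus A\in K_Y$ and $A\cap B\subseteq J$ for all $J\in D(I)$. Here $m=m_A$ and $H=B$.
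\end{cor}
\begin{proof}
We have $J\preceq\hX$ iff $A\cap B\subseteq J$ and $J\setminus A$ agrees with $X$ on $B$. By~\eqref{eq:kernel}, whether a subset of $Y$ is in $K_Y$ depends only on its intersection with $B$. So the condition says that $I$ alone is a ladder.
\end{proof}

\begin{exmp}
Let $P_2=\{c\la a.\ \ c\la\naf a.\}$, $A=\{c\}$ and $B=\{a,c\}$. The witnesses are $c$ and $ac$, with $D(c)=\emptyset$ and $D(ac)=\{\emptyset,c\}$, and $K_{\{a\}}=\{\emptyset\}$. So $\Gamma_0$ and $\Gamma_s$ hold, while $J=\emptyset$ violates the condition of Corollary~\ref{cor:nonsep}.
\end{exmp}

Longer ladders occur naturally when the input atoms of a program are merged.

\begin{exmp}
Let $P_3=\{a\la c.\ \ a\la d.\}$, $H=\{c,d\}$ and $B=\{a\}$. Let $m$ fix $a$ and send $c$ and $d$ to $e$. Then $\Gamma_0$ holds, and the live sets are $\emptyset$ and $ae$. The only witness of the former is a ladder by itself. For the latter,
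\[
D(ac)=D(ad)=\{\emptyset,a\},\qquad D(acd)=\{\emptyset,a,ac,ad\},\qquad K_{ae}=\{\emptyset,a\}.
\]
The sequence $ac,ad,acd$ is a ladder, and there is no shorter one. Hence $P_3$ is $m$-simplifiable relative to $\cE(H,B)$, a class that includes contexts such as $c\vee d\la a$.
\end{exmp}

The next example shows that $\Omega$ does not decide \textbf{(SP)}-forgetting within the class of normal programs.

\begin{exmp}
Let $m=m_A$ with $A=\{p,q\}$, let $H=B=\{a,b\}$, and let $P_4$ be
\[
p\la\naf q.\quad q\la\naf p.\quad a\la b,p.\quad b\la a,q.\quad\bot\la\naf a.\quad\bot\la\naf b.
\]
The only live set is $ab$. Its two witnesses have $D(abp)=\{p,ap\}$ and $D(abq)=\{q,bq\}$. Hence $\Omega$ holds and $K_{ab}=\{\emptyset\}$. There are two chains, both with $k=1$. The witness $abq$ satisfies~\eqref{eq:chain} for $h_1=a$, and $abp$ does so for $h_1=b$. Therefore the canonical program
\[
a\la b.\qquad b\la a.\qquad\bot\la\naf a.\qquad\bot\la\naf b.
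\]
satisfies~\eqref{eq:sp} for all normal $R$ over $\overline A$.
\end{exmp}

Finally, we consider contexts that consist of facts. Such uniform notions are the subject of Saribatur and Woltran (2023), Saribatur et al.\ (2024), and Knorr, Saribatur, and Gon\c{c}alves (2026). We include this case to complete the table and claim no priority for it.

\begin{cor}\label{cor:facts}
$P$ is $m$-simplifiable relative to the sets of facts over $H$ iff, for all $F,G\subseteq H$, every $Y\in m(\AS(P\cup G))$ with $m(G)\subseteq m(F)\subseteq Y$ lies in $m(\AS(P\cup F))$.
\end{cor}
\begin{proof}
The class is admissible for $B=\emptyset$, and $\Gamma_0$ is trivial. By~\eqref{eq:kernel}, kernels are closed under subsets. So for live $Y\supseteq m(F)$, the trace of $F$ avoids $K_Y$ iff $m(F)\notin K_Y$. By Lemma~\ref{lem:transfer}(a), the latter means that $Y\in m(\AS(P\cup G))$ for some $G\subseteq H$ with $m(G)\subseteq m(F)$. Now apply Proposition~\ref{prop:obs}.
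\end{proof}

\section{Disjunctive and Normal Simplifications}

Rules~\eqref{eq:con} and~\eqref{eq:rule} define an operator that returns a simplification whenever there is one. It uses disjunction and double negation, and we now determine when these can be avoided. The two closure conditions below are adapted from work on recasting programs (Eiter et al.\ 2013; P\"uhrer, Tompits, and Woltran 2008; P\"uhrer and Tompits 2009). What we add is that it is enough to test them on the kernels, although a simplification need not be canonical.

\begin{thm}[$\star$]\label{thm:target}
Let $\cC$ be $\cS(A,B)$, $\cE(H,B)$ or $\cN(H,B)$, and let $P$ be $m$-simplifiable relative to $\cC$.
\begin{enumerate}
\item[(a)] There is a disjunctive simplification iff $K_Y\cup\{Y\}\subseteq K_Z$ for all live sets $Y\subsetneq Z$.
\item[(b)] There is a normal simplification iff, in addition, $K_Y$ is closed under intersection for all live $Y$.
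\end{enumerate}
\end{thm}

For normal $P$ and $\cC=\cN(H,B)$, the additional condition in (b) holds by~\eqref{eq:horn}. So $\Gamma_0$, $\Gamma_c$ and the condition in (a) characterize simplifiability when the program, the contexts and the result are all normal.

\section{Computational Complexity}

The input consists of $P$, $m$, $H$ and $B$. The sets $W_Y$, $D(I)$ and $K_Y$ can be computed in exponential time. The proof of Theorem~\ref{thm:main}(b) shows that ladders can be built greedily. Hence simplifiability relative to $\cS(A,B)$ or $\cE(H,B)$ is in EXPTIME. For normal contexts we give tight bounds.

\begin{thm}[$\star$]\label{thm:pitwo}
For normal $P$, deciding $m$-simplifiability relative to $\cN(H,B)$ is $\Pi^P_2$-complete, and so is deciding whether a normal simplification exists. Hardness holds for $m=m_A$ and $H=B=\overline A$.
\end{thm}

The upper bound rests on the shortness of chains. For disjunctive $P$, kernels need not be closed under intersection, and an obstruction can encode exponentially many choices.

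\begin{thm}[$\star$]\label{thm:nexp}
For arbitrary $P$, deciding $m$-simplifiability relative to $\cN(H,B)$ is \textup{coNEXPTIME}-complete. Hardness holds for disjunctive $P$, $m=m_A$ and $H=B=\overline A$.
\end{thm}

Thus, unless $\mathrm{EXPTIME}=\mathrm{NEXPTIME}$, restricting the contexts to normal programs makes the problem harder, and the quantification over families in $\Gamma_n$ cannot be replaced by any test that runs in exponential time.

\section{Conclusion}

We corrected the characterization of relativized strong simplifiability and extended it to non-separated contexts, to independent head and body alphabets, and to mappings that merge atoms. Besides $\Gamma_0$, separated contexts require one suitable witness for each live set, and arbitrary contexts require a ladder of witnesses. Normal contexts added to a normal program require a witness for each chain. We also determined when the result can be disjunctive or normal, and the exact complexity for normal contexts.

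For the other two classes we gave only an upper bound on the complexity. Our operator is semantic and may return exponentially many rules. A natural next step is a syntactic operator for normal contexts, along the lines of Berthold (2024).

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Berthold, M. 2024. On syntactic forgetting with relativized strong persistence. \emph{CEUR Workshop Proceedings} 3835.
\item Cabalar, P.; and Ferraris, P. 2007. Propositional theories are strongly equivalent to logic programs. \emph{TPLP} 7(6).
\item Eiter, T.; Fink, M.; P\"uhrer, J.; Tompits, H.; and Woltran, S. 2013. Model-based recasting in answer-set programming. \emph{J. Applied Non-Classical Logics} 23(1--2): 75--104.
\item Eiter, T.; and Gottlob, G. 1995. On the computational cost of disjunctive logic programming: Propositional case. \emph{Ann. Math. Artif. Intell.} 15.
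\item Eiter, T.; Tompits, H.; and Woltran, S. 2005. On solution correspondences in answer-set programming. In \emph{Proc. IJCAI}.
\item Gon\c{c}alves, R.; Janhunen, T.; Knorr, M.; Leite, J.; and Woltran, S. 2019. Forgetting in modular answer set programming. In \emph{Proc. AAAI}.
\item Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2016. You can't always forget what you want: On the limits of forgetting in answer set programming. In \emph{Proc. ECAI}.
\item Gon\c{c}alves, R.; Knorr, M.; and Leite, J. 2023. Forgetting in answer set programming -- a survey. \emph{TPLP} 23(1).
\item Gon\c{c}alves, R.; Knorr, M.; Leite, J.; and Woltran, S. 2020. On the limits of forgetting in answer set programming. \emph{Artif. Intell.} 286.
\item Knorr, M.; and Alferes, J. J. 2014. Preserving strong equivalence while forgetting. In \emph{Proc. JELIA}.
\item Knorr, M.; Saribatur, Z. G.; and Gon\c{c}alves, R. 2026. Beyond uniform: To boldly abstract what has not been abstracted before. In \emph{Proc. KR}, 412--422.
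\item Papadimitriou, C. H. 1994. \emph{Computational Complexity}. Addison-Wesley.
\item P\"uhrer, J.; and Tompits, H. 2009. Casting away disjunction and negation under a generalisation of strong equivalence with projection. In \emph{Proc. LPNMR}, 264--276.
\item P\"uhrer, J.; Tompits, H.; and Woltran, S. 2008. Elimination of disjunction and negation in answer-set programs under hyperequivalence. In \emph{Proc. ICLP}.
\item Saribatur, Z. G.; and Eiter, T. 2018. Omission-based abstraction for answer set programs. In \emph{Proc. KR}.
\item Saribatur, Z. G.; Knorr, M.; Gon\c{c}alves, R.; and Leite, J. 2024. On abstracting over the irrelevant in answer set programming. In \emph{Proc. KR}.
\item Saribatur, Z. G.; and Woltran, S. 2023. Foundations for projecting away the irrelevant in ASP programs. In \emph{Proc. KR}.
\item Saribatur, Z. G.; and Woltran, S. 2024. A unified view on forgetting and strong equivalence notions in answer set programming. In \emph{Proc. AAAI}. Statement numbers refer to arXiv:2312.07993.
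\item Woltran, S. 2008. A common view on strong, uniform, and other notions of equivalence in answer-set programming. \emph{TPLP} 8(2).
\end{list}}

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) If $J'$ contains the body of a rule of $R$, then so does $J$. Hence $J$ contains a head atom of the rule, and this atom lies in $J\cap H\subseteq J'$.

(b) Let $I\in\AS(P\cup R)$. A set $J\in D_P(I)$ containing $I\cap H$ would have $I\preceq J$, and so would satisfy $R^I$ by (a). This contradicts~\eqref{eq:as}.

(c) A set $J'\subseteq I$ satisfies $R_{J,I}$ iff it contains $J\cap H$ and either misses $(I\setminus J)\cap B$ or contains $(I\setminus J)\cap H$. These are the two stated alternatives.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:traces}]
Traces contain $\hY$ and are upward closed. The reduct of a normal program is Horn, so its models are closed under intersection.

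Conversely, let $M$ be upward closed with $\hY\in M$. It suffices to find, for each $J\subseteq\hY$ outside $M$, a positive rule of the permitted form that fails in $J$ and holds throughout $M$. The set of these rules then has trace $M$.

For $\cE(H,B)$ take $\bigvee(H\setminus J)\la J\cap B$. A set $J'$ violates it iff $J'\preceq J$, and no such set is in $M$.

For $\cN(H,B)$, let $M$ also be closed under intersection. Let $J^*$ be the intersection of the members of $M$ that contain $J\cap B$. One of them is $\hY$, so $J^*\in M$ and therefore $J^*\not\preceq J$. Since $J\cap B\subseteq J^*$, there is an $h\in(J^*\cap H)\setminus J$. Take the rule $h\la J\cap B$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Assume that every $I\in W_Y$ has a $J$ as stated. A trace containing $\hX$ and $I$ then contains $J$. In (a) this follows from upward closure. In (b) we also use that the trace contains $\hX\cap I$. So the trace does not support $I$, and $X\in K_Y$.

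Now assume that some $I\in W_Y$ has no such $J$. We give a trace that contains $\hX$ and supports $I$.

For $\cE(H,B)$, take $M=\{J\subseteq\hY\mid\hX\preceq J\text{ or }I\preceq J\}$. By $\Gamma_0$ it contains $\hY$, so it is a trace by Lemma~\ref{lem:traces}. As $I$ is $H$-total, no $J\in D(I)$ has $I\preceq J$. Hence $M$ supports $I$.

For $\cN(H,B)$, take the trace of $R=R_{\hX\cap I,\,I}$. The sets $I$ and $\hY$ contain all head atoms of $R$. The set $\hX$ contains its facts and none of its body atoms. So all three satisfy $R$. By Lemma~\ref{lem:basic}(c), the assumption on $I$ and $H$-totality, no member of $D(I)$ satisfies $R$.

For $\cS(A,B)$, the sets $\hX$ and $\hX\cap I$ agree on $H=B$ by $\Gamma_0$, so the conditions in (a) and (b) coincide. The program $R$ just used is $A$-separated, because $I\setminus\hX$ is disjoint from $A$. The same argument therefore applies.
\end{proof}

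\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:obs}, it suffices to assume $\Gamma_0$, fix a live $Y$, and show that the stated condition holds iff there is no obstruction at $Y$.

\smallskip\noindent(a) Let $I$ satisfy $\Gamma_s$. Let $M$ be a trace that avoids $K_Y$, say of $R_1\cup R_2$ with $R_1$ over $B\setminus A$ and $R_2$ over $A\cap B$. Since $I$ and $\hY$ agree on $B$, we have $I\in M$. Suppose $J\in D(I)\cap M$. The set $J\cup A$ agrees with $J$ outside $A$, so it satisfies $R_1^{\hY}$. It agrees with $\hY$ on $A$, so it satisfies $R_2^{\hY}$. Thus $\widehat{J\setminus A}=J\cup A\in M$, although $J\setminus A\in K_Y$. This contradiction shows that $M$ supports $I$.

Conversely, assume that there is no obstruction, and let $M=\{J\subseteq\hY\mid J\setminus A\notin K_Y\}$. By~\eqref{eq:kernel}, $\hY\in M$, and membership of $J$ in $M$ depends only on $J\cap(B\setminus A)$. By Lemma~\ref{lem:traces}, applied with both alphabets equal to $B\setminus A$, the family $M$ is the trace of a program over $B\setminus A$. This program belongs to $\cS(A,B)$. As $M$ avoids $K_Y$, it supports a witness, and this witness satisfies $\Gamma_s$.

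\smallskip\noindent(b) Let $I_1,\dots,I_k$ be a ladder, and let $M$ be a trace that avoids $K_Y$. By (L2), $\hY\preceq I_k$, so $I_k\in M$. Take the least $j$ with $I_j\in M$. If some $J\in D(I_j)$ were in $M$, then by (L1) and upward closure, $M$ would contain an $\hX$ with $X\in K_Y$ or an $I_i$ with $i<j$. Both are impossible, so $M$ supports $I_j$.

Conversely, assume that there is no obstruction. Take any sequence $I_1,\dots,I_l$ of distinct witnesses, with $l\ge0$, that satisfies (L1) and cannot be extended to a longer such sequence. Let
\[
M=\{J\subseteq\hY\mid J\not\preceq\hX\text{ for all }X\in K_Y,\text{ and }J\not\preceq I_i\text{ for all }i\le l\}.
\]
This family is upward closed and avoids $K_Y$. It supports no witness, since such a witness would differ from all $I_i$ and could be appended. Hence $M$ is not a trace, and Lemma~\ref{lem:traces} gives $\hY\notin M$. No $X\in K_Y$ has $\hY\preceq\hX$, so $\hY\preceq I_k$ for some $k\le l$. Then $I_1,\dots,I_k$ is a ladder.

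\smallskip\noindent(c) This is immediate from Lemma~\ref{lem:traces}.

\smallskip\noindent(d) Assume that there is no obstruction, and let a chain and a set $T$ be given. Consider
\[
R=\{h_i\la\hX_{i-1}\cap B\mid1\le i\le k\}\ \cup\ \{t\la\hY\cap B\mid t\in T\setminus\{h_1,\dots,h_k\}\}.
\]
This Horn program has one rule for each atom of $T$, and $\hY$ satisfies it. Let $X\in K_Y$. Then $X_0\subseteq X$ and $X_k\not\subseteq X$, so some $i$ has $X_{i-1}\subseteq X$ and $X_i\not\subseteq X$. The definition of $X_i$ gives $m(h_i)\notin X$, so $\hX$ violates the rule for $h_i$. Thus the trace of $R$ avoids $K_Y$, and it supports some $I\in W_Y$.

By $\Gamma_0$, the set $I$ contains all bodies of $R$, so $T\subseteq I$. The set $L_I(T)$ satisfies $P^I$ and $R$, so it equals $I$. Suppose that~\eqref{eq:chain} fails for some $i$, and let $L=L_I(\{h_1,\dots,h_i\})$. Since $I$ contains $\hX_i\cap B$ and $L$ does not, $L\in D(I)$. The rules for $h_1,\dots,h_i$ hold in $L$ because their heads do. All other rules of $R$ hold in $L$ because their bodies contain $\hX_i\cap B$. This contradicts that $I$ is supported, and $\Gamma_c$ follows.

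Conversely, assume $\Gamma_c$, and let the trace $M$ of some $R\in\cN(H,B)$ avoid $K_Y$. Let $R'$ consist of the rules of $R^{\hY}$ whose bodies lie in $\hY$. Then $M$ consists of the subsets of $\hY$ that satisfy $R'$. Since $\hY\in M$, each rule of $R'$ has exactly one head atom, and it lies in $\hY\cap H$. Let $T$ be the set of these atoms.

We build a chain, starting with $X_0=\kappa_Y(\emptyset)$. As long as $X_{i-1}\neq Y$, we have $X_{i-1}\in K_Y$, so $\hX_{i-1}$ violates some rule $r_i\in R'$. Its body lies in $\hX_{i-1}\cap B$, and its head $h_i$ lies outside $\hX_{i-1}$. Put $X_i=\kappa_Y(X_{i-1}\cup\{m(h_i)\})$. The sets grow strictly, so we reach $X_k=Y$.

Let $I$ be the witness that $\Gamma_c$ provides for this chain and $T$. From $T\subseteq I$ we get $I\in M$. Let $J\in M$ with $J\subseteq I$ and $J\models P^I$. If $J$ contains $h_1,\dots,h_{i-1}$, then by~\eqref{eq:chain} it contains the body of $r_i$, and hence $h_i$. By induction $J$ contains all $h_i$, and so it contains $\hY\cap B$ by~\eqref{eq:chain} for $i=k$. Thus $J$ contains all bodies of $R'$, which gives $T\subseteq J$ and $I=L_I(T)\subseteq J$. Therefore $M$ supports $I$.
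\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:target}]
\emph{Necessity.} Let $Q$ be a simplification and let $Y$ be live. By Proposition~\ref{prop:obs}, $Y\models Q$ and $D_Q(Y)\subseteq K_Y$. We claim that each $X\in K_Y$ has an $X'\in D_Q(Y)$ with $\hX\preceq\widehat{X'}$.

The program $R_{\hX,\hY}$ belongs to $\cC$. Its trace at $Y$ contains $\hX$, so it supports no witness. By~\eqref{eq:main} and Lemma~\ref{lem:transfer}, the trace contains $\widehat{X'}$ for some $X'\in D_Q(Y)$. By Lemma~\ref{lem:basic}(c), $\hX\preceq\widehat{X'}$ or $\hY\preceq\widehat{X'}$. The latter is excluded by~\eqref{eq:kernel}, which proves the claim.

If $Q$ is disjunctive and $Y\subsetneq Z$ are live, then $Q^Z\subseteq Q^Y$. So $D_Q(Y)\cup\{Y\}\subseteq D_Q(Z)\subseteq K_Z$. The claim and~\eqref{eq:kernel} then give $K_Y\cup\{Y\}\subseteq K_Z$.

If $Q$ is normal, $D_Q(Y)$ is closed under intersection. Given $X_1,X_2\in K_Y$, take $X_1',X_2'$ from the claim. Then $\widehat{X_1\cap X_2}\preceq\widehat{X_1'\cap X_2'}$ and $X_1'\cap X_2'\in K_Y$. So $X_1\cap X_2\in K_Y$ by~\eqref{eq:kernel}.

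\emph{Sufficiency.} Let $Q$ consist of the rules~\eqref{eq:con} and, for each live $Z$ and each $X\subsetneq Z$ outside $K_Z$, the rule
\[
r_{X,Z}:\qquad\textstyle\bigvee S\la X,\ \naf(\cU'\setminus Z).
\]
For (a) take $S=Z\setminus X$. For (b) take $S=\{a\}$ with some $a\in\kappa_Z(X)\setminus X$. In both cases $S\cap X=\emptyset$, and $S$ meets every member of $K_Z\cup\{Z\}$ that contains $X$.

A set that is not live violates its rule~\eqref{eq:con}. Let $Y$ be live and $X'\in K_Y\cup\{Y\}$. A rule~\eqref{eq:con} that contributes to $Q^Y$ has a positive body strictly containing $Y$, so $X'$ satisfies its reduct. If $r_{X,Z}$ contributes to $Q^Y$, then $Y\subseteq Z$. Hence $X'\in K_Z\cup\{Z\}$, and $X'$ satisfies the reduct of this rule too. So $X'\models Q^Y$, and in particular $Y\models Q$. Any $X\subseteq Y$ outside $K_Y\cup\{Y\}$ violates the reduct of $r_{X,Y}$. Thus $Q$ is canonical, and Proposition~\ref{prop:obs} applies.
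\end{proof}

Both hardness proofs use the following construction, which is based on saturation (Eiter and Gottlob 1995). For a clause $C$, let $C^+$ and $C^-$ be the sets of atoms that occur in it positively and negatively. Let $V,W,Z$ be disjoint sets of atoms, and let $\phi$ be a CNF over $V\cup W$. With new atoms $s$ and $\tilde x$, define the normal program
\begin{align*}
G={}&\{\tilde x\la\naf x.\quad\bot\la x,\tilde x.\mid x\in V\cup W\}\ \cup\ \{w\la\naf\tilde w.\mid w\in W\}\ \cup\\
&\{v\la s,\naf\tilde v.\mid v\in V\}\ \cup\ \{z\la s.\mid z\in Z\}\ \cup\ \{\bot\la\naf s.\}\ \cup\\
&\{\bot\la C^-,\naf C^+.\mid C\in\phi\}.
\end{align*}
Its models are the sets $I_\sigma=\sigma\cup\{\tilde x\mid x\in(V\cup W)\setminus\sigma\}\cup Z\cup\{s\}$, where $\sigma\subseteq V\cup W$ satisfies $\phi$. The reduct $G^{I_\sigma}$ has the atoms of $I_\sigma\setminus(V\cup Z\cup\{s\})$ as facts, and it derives the other atoms of $I_\sigma$ from $s$. Let $P=G\cup G'$, where $G'$ is a positive program over the same atoms that holds in all $I_\sigma$. Then $P$ has the same models as $G$, and
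\begin{equation}\label{eq:gadget}
J\in D(I_\sigma)\iff I_\sigma\setminus(V\cup Z\cup\{s\})\subseteq J\subseteq I_\sigma\setminus\{s\}\ \text{ and }\ J\models G' .
\end{equation}
We take $H=B=V$ and $m=m_A$, where $A$ consists of all other atoms. Then $\Gamma_0$ holds, $\preceq$ is agreement on $V$, and every trace at $Y$ contains all witnesses of $Y$. By Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:cap}
K_Y=\textstyle\bigcap_{I\in W_Y}\{J\cap V\mid J\in D(I)\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:pitwo}]
\emph{Membership.} A model $I$ of $P$ is $H$-total iff $L_I(I\cap H)=I$, which can be tested in polynomial time. So $\Gamma_0$ is in coNP and liveness is in NP. Assume $\Gamma_0$ from now on. By~\eqref{eq:horn}, membership in $K_Y$ is in coNP.

With an NP oracle, we compute $\kappa_Y(X)$ by repeating the following step.
\begin{itemize}
\item If some $I\in W_Y$ has $L_I(\hX\cap I\cap H)=I$, return $Y$. By monotonicity, no superset of $X$ is then in $K_Y$.
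\item Otherwise, if some $b\in B\setminus\hX$ lies in $L_I(\hX\cap I\cap H)$ for some $I\in W_Y$, add $m(b)$ to $X$. By~\eqref{eq:horn}, every superset of $X$ in $K_Y\cup\{Y\}$ contains $m(b)$, so $\kappa_Y(X)$ does not change.
\item Otherwise $X\in K_Y$, and we return $X$.
\end{itemize}
This takes at most $|Y|+1$ rounds. To refute $\Gamma_c$, guess $Y$, a chain and $T$. Verify with the oracle that $Y$ is live, that the chain is correct, and that no suitable $I$ exists. To refute the condition of Theorem~\ref{thm:target}(a), guess live sets $Y\subsetneq Z$ and a member of $K_Y\cup\{Y\}$ outside $K_Z$, and verify this with the oracle. Hence the complements of both problems are in $\Sigma^P_2$.

\emph{Hardness.} We reduce from the $\Pi^P_2$-complete problem of evaluating $\Phi=\forall V_0\exists W_0\,\chi$, with $\chi$ in CNF. In the construction above, put
\[
V=V_0\cup\{v'\mid v\in V_0\}\cup\{a,b\},\qquad W=W_0\cup\{p,q\},\qquad Z=\emptyset .
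\]
Let $\phi$ consist of the unit clauses $a$ and $b$, clauses expressing $v'\leftrightarrow\neg v$ for $v\in V_0$, and the clauses $\neg p\vee\neg q\vee C$ for $C\in\chi$. Let $G'=\{a\la p.\ \ b\la q.\ \ s\la a,b.\}$. Then $P$ is normal.

By~\eqref{eq:gadget}, no member of $D(I_\sigma)$ contains both $a$ and $b$, so all $I_\sigma$ are $V$-total. The live sets correspond to the assignments to $V_0$, and they are pairwise incomparable. Each live $Y$ has a witness $I$ containing $p$ but not $q$, and all members of $D(I)$ contain $a$ but not $b$. It also has a witness for which the roles are reversed. So $K_Y=\emptyset$ by~\eqref{eq:cap}. Moreover, $D(I_\sigma)=\emptyset$ iff $p,q\in\sigma$.

If the assignment given by $Y$ extends to a model of $\chi$, then $Y$ has a witness containing $p$ and $q$, and every trace supports it. Otherwise $D(I)\ne\emptyset$ for all $I\in W_Y$, and the trace of the empty program is an obstruction. Hence $P$ is simplifiable iff $\Phi$ is true. In that case Theorem~\ref{thm:target} gives a normal simplification, since the live sets are incomparable and the kernels are empty.
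\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nexp}]
\emph{Membership.} Condition $\Gamma_0$ can be tested in exponential time. A violation of $\Gamma_n$ consists of a live $Y$ and a family of subsets of $\hY$, and it can be guessed and verified in exponential time.

\emph{Hardness.} We use \textsc{Succinct 3Sat}, which is NEXPTIME-complete (Papadimitriou 1994, Chapter~20). The input is a circuit that maps each $j\in\{0,1\}^\ell$ to the $j$-th clause of a 3-CNF $\Psi$, whose variables are the strings $u\in\{0,1\}^n$. The question is whether $\Psi$ is satisfiable. Using one more bit in clause and variable names, we replace $\Psi$ by two copies with disjoint variables. So we may assume that no literal occurs in all clauses.

Let $V=\{v_i^0,v_i^1\mid0\le i\le n\}$. Encode a variable $u$, and its literal with sign $\epsilon\in\{0,1\}$, by
\[
e(u)=\{v_1^{u_1},\dots,v_n^{u_n}\},\qquad e(u,\epsilon)=e(u)\cup\{v_0^\epsilon\}.
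\]
Let $E=\{e(u)\mid u\in\{0,1\}^n\}$. Let $E_j$ consist of the members of $E$ and the codes of the literals of clause $j$. Let $W$ have $\ell$ atoms, and identify its subsets with the indices $j$. A circuit of polynomial size decides whether $X\in E_j$, given $j$ and $X\subseteq V$. With a set $Z$ of variables for its gates, we obtain in polynomial time a CNF $\psi$ over $V\cup W\cup Z$ such that $X\in E_j$ iff $j\cup X\cup Z'\models\psi$ for some $Z'\subseteq Z$.

In the construction above, let $\phi$ be the conjunction of all atoms of $V$, and let
\[
G'=\{s\vee\textstyle\bigvee C^+\la C^-\mid C\in\psi\}.
\]
Then $P$ is disjunctive and has one model $I_j$ for each $j$. A set without $s$ satisfies $G'$ iff it satisfies $\psi$. So~\eqref{eq:gadget} gives $\{J\cap V\mid J\in D(I_j)\}=E_j$. Since $V\notin E_j$, all $I_j$ are witnesses of $V$, which is the only live set. By~\eqref{eq:cap}, $K_V=\bigcap_jE_j=E$. By Lemma~\ref{lem:traces}, an obstruction therefore exists iff some family $M$ of subsets of $V$ contains $V$, is closed under intersection, is disjoint from $E$, and meets every $E_j$.

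Such a family contains the code of a literal from every clause. It cannot contain both $e(u,0)$ and $e(u,1)$, whose intersection is $e(u)\in E$. So $\Psi$ is satisfiable.

Conversely, fix a satisfying assignment. Let $M$ consist of $V$ and all intersections of one or more codes of true literals. This family is closed under intersection and meets every $E_j$. Both $V$ and the codes of literals contain $v_0^0$ or $v_0^1$, so they are not in $E$. Distinct true literals have distinct variables. So an intersection of two or more of their codes contains neither $v_i^0$ nor $v_i^1$ for some $i\geq1$, and it is not in $E$ either. Hence $M$ is disjoint from $E$.

Thus $P$ is simplifiable relative to $\cN(V,V)$ iff $\Psi$ is unsatisfiable.
\end{proof}

\end{document}
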